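# On the Geometry of Separation in Typical Clusters of Gaussian Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k_*$ components of a Gaussian mixture form a cluster of radius $\Delta$, the known inequalities between Hellinger and Wasserstein distances lose a factor of about $\Delta^{2k_*}$. We ask what the loss is for a cluster of typical shape, and what it then costs to fit too many components. Draw the components uniformly from a ball in $\mathbb R^d$, and let $s$ be the first order at which moments outnumber parameters. We treat large $d$ and cluster sizes up to $\exp(d^{c})$, outside polylogarithmic windows where $s$ changes. The over-specified exponent is exactly $s-2$ if the fitted components stay near the cluster. If their number and locations are unrestricted, it is $s-2$ rounded up to an even integer. The proof constructs a nonnegative polynomial with prescribed random zeros, whose number is within a polylogarithmic factor of the parameter count, uniformly in the degree. Sums of squares need nearly twice the degree, and on an open set of exceptional shapes the exponent does nearly double.

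## 1 Introduction

A finite Gaussian location mixture has density
$$
p_{G_*}(y)=\int f(y\mid\theta)\,dG_*(\theta),\qquad G_*=\sum_{j=1}^{k_*}\pi_j\delta_{\theta_j^*},
$$
where $f(\cdot\mid\theta)$ is the density of $N(\theta,I_d)$ and the means lie in a ball $\Theta=B(0,R)\subset\mathbb R^d$. Let $\mathcal G_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms, and $\mathcal G_\infty$ the set of all probability measures on $\Theta$. Fitting over $\mathcal G_k$ is *exact-specified* if $k=k_*$ and *over-specified* if $k>k_*$.

**Density estimation and parameter estimation.** Rates for $G_*$ are usually obtained by bounding the Hellinger distance $d_H$ below by a Wasserstein distance $W_r$ [12, 15]. The worst-case rates are known [8, 11, 23]. Nguyen, Le, Rinaldo and Ho [14] made the dependence on separation explicit. For one cluster whose diameter and minimum separation are of order $\Delta$, they proved
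$$
d_H\gtrsim\pi_{\min}\Delta^{2k_*-1}W_1\ \text{ on }\mathcal G_{k_*},\qquad d_H\gtrsim\Delta^{2k_*-2}W_2^2\ \text{ on }\mathcal G_k .
$$
For several clusters, the largest cluster size replaces $k_*$. That size also determines the exponents in the later work of Pham, Rinaldo and Ho [16].

**The role of shape.** These bounds must cover collinear clusters, whereas generic means in high dimension are known to be easier to learn [2]. Gassiat and Naulet [9] ask how the geometry of the atoms affects estimation of their number. Diab and Batenkov [7] suggest that super-resolution is more stable for sources in general position.

When $k_*$ is known, the generic exponent follows from algebraic geometry (Section 3). Over-specification is different. With enough components, signed measures match any finite list of moments in many ways, so only the positivity of the weights can identify $G_*$. This leads to a question that we have not found in the literature: *what does over-specification cost for a typical cluster?*

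**Test polynomials.** Positivity enters [14] through the polynomial $\prod_j\|\theta-\theta_j^*\|^2$, whose degree gives the exponent $2k_*-2$. To improve it, one needs a nonnegative polynomial of low degree with the same zeros. A nonzero sum of squares of fixed degree $s$ vanishes at no more than $O(d^{s/2})$ generic points. Nonnegative polynomials can vanish on sets where sums of squares cannot [4, 18], but this does not say how many random zeros they can have.

Related certificates occur in super-resolution [5, 17, 20] and in tensor decomposition. For random tensors of fixed order $s$, a sum of bumps is an approximate certificate [10, 13]. Kivva and Potechin [13] construct exact certificates up to rank $d^{s/2}/\mathrm{polylog}(d)$. The algorithms of [24] recover the components at ranks approaching $d^{s-1}$. We need an exact certificate in the latter range, for growing order and for points that do not lie on a sphere.

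**Goal of the article and contributions.** We determine the exponents for a cluster drawn uniformly from a ball. Let $s$ be the first order at which moments outnumber parameters, and put $\bar s=2\lceil s/2\rceil$.

- *Local regime.* If the fitted components stay near the cluster, the over-specified exponent is $s-2$, however many there are.
- *Global regime.* Without that restriction, it is $\bar s-2$ once there are enough spare components. For odd $s$, the extra power comes from light components far outside the cluster. Their number can be a vanishing fraction of $k_*$.
- *Exceptional shapes.* On a nonempty open set of shapes, the exponent is nearly twice as large. Hence no argument based only on general position can prove our result.

The main technical contribution is Theorem 2, which supplies the test polynomial.

*Table 1. Separation exponents for $k_*=\lfloor d^\beta\rfloor$, with $\beta\ge2$ fixed, $b=\lfloor\beta\rfloor$ and $d$ large.*

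| | Every shape [14] | Typical shape (sharp) | Exceptional shapes |
|---|---|---|---|
| Exact-specified ($W_1$) | $2k_*-1$ | $b+1$ | |
| Over-specified, local ($W_2^2$) | $2k_*-2$ | $b$ | |
| Over-specified, global, large $k$ ($W_2^2$) | $2k_*-2$ | $2\lceil b/2\rceil$ | at least $2b$ |

## 2 Preliminaries

**Notation.** Put $N_t=\binom{d+t}{t}$. The vector $\mathcal M_t(\mu)\in\mathbb R^{N_t}$ lists the moments of $\mu$ of order at most $t$, including its mass. We write $d_H(G,G')$ for the Hellinger distance between $p_G$ and $p_{G'}$. For a polynomial $U$, $\|U\|$ is its largest coefficient in absolute value. Outside Appendix B, constants may depend on everything except $\Delta$, $G$ and the sample size $n$.

**Assumptions.** The absolute constants $c_\star,C_\star,d_\star$ are those of Theorem 2.

*(A.1) $\theta_j^*=\Delta x_j$, where the shape $X=(x_1,\dots,x_{k_*})$ and the positive weights are fixed, and $\Delta$ is sufficiently small.*

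*(A.2) The $x_j$ are independent and uniform in the unit ball of $\mathbb R^d$, with $d\ge d_\star$.*

*(A.3) For an integer $s$ with $4\le s\le d^{c_\star}-2$, and $L=s\log d$,*
$$
N_{s-1}<k_*(d+1)\le N_s/L^{C_\star}.
$$

For fixed $\beta\ge2$ and large $d$, the size $k_*=\lfloor d^\beta\rfloor$ satisfies (A.3) with $s=\lfloor\beta\rfloor+2$. With high probability all distances $\|x_i-x_j\|$ lie in $[1,2]$, so this is the single-cluster regime of [14]. We put
$$
\mu_*=\sum_j\pi_j\delta_{x_j},\qquad j_*=\lfloor N_{s-1}/(d+1)\rfloor+1\le k_* .
$$

We use three known results.

**Proposition 1** ([14, Proposition 1]; see also [12]). *For finite $k\ge k_*$, the maximum likelihood estimator $\widehat G_n$ over $\mathcal G_k$ satisfies $d_H(\widehat G_n,G_*)\le C\sqrt{\log n/n}$ with probability at least $1-Cn^{-c}$. The constants depend only on $d,k,R$.*

**Proposition 2** (Alexander–Hirschowitz [1]). *Let $d\ge6$ and $t\ge3$. For almost all $x_1,\dots,x_j\in\mathbb R^d$, the map $U\mapsto(U(x_i),\nabla U(x_i))_{i\le j}$ has maximal rank on polynomials of degree at most $t$. So does the map $U\mapsto(\nabla U(x_i))_{i\le j}$ on forms of degree $t$.*

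The first map is the transpose of the differential of $\mathcal M_t$ with respect to weights and atoms, up to multiplication by the weights.

**Proposition 3** (Chiantini–Ottaviani–Vannieuwenhoven [6]). *Let $d\ge6$, $t\ge3$ and $j(d+1)<N_t$. A general sum of $j$ $t$-th powers of complex linear forms in $d+1$ variables determines its summands up to order.*

The next three lemmas are proved in Appendix A.1. The first is a version of [14, Lemma 2].

**Lemma 1.** *For $G,G'\in\mathcal G_\infty$ and $\deg U\le t$, we have $|\int U\,d(G-G')|\le C(d,R,t)\,\|U\|\,d_H(G,G')$.*

**Lemma 2.** *Fix a finitely supported signed measure $\nu$ with $\mathcal M_{t-1}(\nu)=0$. Suppose $G_*$ has an atom of fixed mass at $c+\Delta x_1$, and $G-G_*$ is $\lambda\ge0$ times the image of $\nu$ under $x\mapsto c+\Delta x$. Then $d_H(G,G_*)\le C\lambda\Delta^t$, with $C$ independent of $\lambda$.*

**Lemma 3.** *Under (A.2)–(A.3), almost surely, the following hold for all positive weights.*

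*(a) Arbitrarily small changes of $j_*$ atoms and their weights give a measure $\mu'\ne\mu_*$ with $\mathcal M_{s-1}(\mu')=\mathcal M_{s-1}(\mu_*)$.*

*(b) If $s$ is odd, some probability measure $\mu'\ne\mu_*$ satisfies $\mathcal M_s(\mu')=\mathcal M_s(\mu_*)$. It is obtained by changing $j_*$ atoms and their weights and adding at most $2j_*$ atoms.*

## 3 Exact-specified Setting

The following consequence of Propositions 2 and 3 is our baseline.

**Theorem 1.** *Under (A.1)–(A.3), for almost every shape and weight vector,*
$$
\inf_{G\in\mathcal G_{k_*}\setminus\{G_*\}}\frac{d_H(G,G_*)}{W_1(G,G_*)}\asymp\Delta^{s-1}.
$$

The proof is in Appendix A.2. Say that the cluster is *resolved* when the Wasserstein error is a small fraction of $\Delta$. With $k_*$ known, this takes $\Delta^{-2s}$ observations, up to a logarithm.

## 4 Over-specified Setting

### 4.1 Single-cluster Regime

We begin with the test polynomial.

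**Theorem 2.** *There are absolute constants $c_\star,C_\star,d_\star>0$ with the following property. Assume (A.2), let $4\le s\le d^{c_\star}$ and $L=s\log d$, and suppose*
$$
k_*(d+1)\le\binom{d+s}{s}\Big/L^{C_\star}.
$$
*With probability at least $1-1/d$, some polynomial $P$ of degree at most $s$ vanishes on $X$ and satisfies*
$$
P(x)\ge\operatorname{dist}(x,X)^2(1+\|x\|)^{s-2}\tag{1}
$$
*for all $x\in\mathbb R^d$ if $s$ is even, and for all $\|x\|\le L$ if $s$ is odd.*

The proof occupies Appendix B. The size condition is optimal up to the factor $L^{C_\star}$. Indeed, $P$ has zero gradient on $X$, which Proposition 2 rules out once $k_*(d+1)\ge N_s$. By comparison, a nonzero sum of squares of even degree $s$ vanishing on $X$ requires $k_*<N_{s/2}$, almost surely.

**Theorem 3.** *Under (A.1)–(A.3), with probability at least $1-2/d$ over $X$, there is $c>0$ depending only on $X$ and $R$ such that the following hold for all weights.*

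*(a) (Local bound) For every $G\in\mathcal G_\infty$ supported in $B(0,L\Delta)$,*
$$
d_H(G,G_*)\ge c\,\Delta^{s-2}\,W_2^2(G,G_*).
$$
*(b) (Global bound) For every $G\in\mathcal G_\infty$,*
$$
d_H(G,G_*)\ge c\,\Delta^{\bar s-2}\,W_2^2(G,G_*).
$$
*(c) (Sharpness) Bound (a) is attained up to a constant by some $G\ne G_*$ in $\mathcal G_{k_*}$. Bound (b) is so attained in $\mathcal G_{k_*}$ if $s$ is even, and in $\mathcal G_{k_*+2j_*}$ if $s$ is odd.*

**Corollary 1.** *On the event of Theorem 3, the following hold.*

*(a) (Upper bound) For finite $k\ge k_*$, with probability at least $1-Cn^{-c}$,*
$$
W_2(\widehat G_n,G_*)\le C(\log n/n)^{1/4}\Delta^{-(\bar s-2)/2}.
$$
*(b) (Lower bound) For $k\ge k_*+3j_*$ and every $n$, there is $G'\in\mathcal G_k$ such that every estimator $\widetilde G_n$ satisfies*
$$
\max_{G\in\{G_*,G'\}}\mathbb E_GW_2(\widetilde G_n,G)\ge c\min\{\Delta,\ n^{-1/4}\Delta^{-(\bar s-2)/2}\}.
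$$

Both results are proved in Appendix A.3.

**Remark 1.** (1) With enough spare components, resolving the cluster takes $\Delta^{-2\bar s}$ observations, up to a logarithm. Over-specification thus costs no power of $\Delta$ when $s$ is even, and costs $\Delta^{-2}$ when $s$ is odd. For $k_*=d^3$, the sample size rises from $\Delta^{-10}$ to $\Delta^{-12}$. A sum-of-squares test polynomial would give at best $\Delta^{-16}$, and the bounds of [14] give $\Delta^{-4d^3}$.

(2) The class in (a) contains the local regime of [14], where each fitted atom is within a quarter of the minimum separation from a true atom. For odd $s$, the local and global exponents therefore differ.

(3) In the windows $N_s/L^{C_\star}<k_*(d+1)\le N_s$ excluded by (A.3), bounds (a) and (b) hold with $s+1$ in place of $s$. The examples behind (c) are unchanged. This determines the local exponent within one and the global exponent within two. Clusters with $k_*(d+1)\le N_3$ satisfy (b) with $\bar s=4$.

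### 4.2 Multi-cluster Regime

The localization phenomenon of [14] persists with the new exponent. Fix distinct interior points $c_1,\dots,c_{k_0}$ of $\Theta$. Let the atoms of $G_*$ be $c_m+\Delta x_{mj}$, where each shape $(x_{mj})_j$ satisfies (A.2).

**Theorem 4.** *Suppose the largest cluster size satisfies (A.3), and define $s$ and $j_*$ from it. With probability at least $1-k_0/d$, the global bound of Theorem 3 and its sharpness statement hold for small $\Delta$. Here $k_*$ is the total number of atoms, and $c$ also depends on the centers.*

The proof is in Appendix A.3.

### 4.3 Exceptional Shapes

Theorem 1 holds for almost every shape. Theorem 3 does not.

**Theorem 5.** *Let $\ell\ge1$, $k_*\ge N_\ell$ and $k>N_{2\ell+1}$. For every shape in a nonempty open set of configurations in the unit ball, and for all positive weights,*
$$
\inf_{G\in\mathcal G_k\setminus\{G_*\}}\frac{d_H(G,G_*)}{W_2^2(G,G_*)}\le C\Delta^{2\ell}.
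$$

The proof is in Appendix A.4. For $k_*=\lfloor d^\beta\rfloor$ and large $d$, one can take $\ell=\lfloor\beta\rfloor$.

## 5 Proof Sketches

Given Theorem 2, the Hellinger bounds follow the scheme of [14]. The test polynomial controls how far the fitted mass lies from the true atoms, and interpolating polynomials control the masses of the Voronoi cells.

To prove Theorem 2, we subtract one polynomial bump per point from a radial polynomial. The result is nonnegative up to a small error. We must then make its value and gradient vanish exactly on $X$ without much changing its supremum norm. The difficulty is that both the errors and the operator that corrects them depend on $X$.

We separate the two by making each bump linear in a small block of coordinates. The error produced by one half of that block is removed using the other half. At a fixed point, the correction is then a quadratic form in independent random vectors, with coefficients independent of those vectors. It concentrates well enough for a union bound over the sphere.

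## 6 Discussion

### 6.1 The number of spare components

For odd $s$, Theorem 3 determines the global exponent once $k-k_*\ge2j_*$. For fixed $s$, this is of order $d^{s-2}$ spare components. For $0<k-k_*<2j_*$, we have shown only that the exponent lies between $s-2$ and $s-1$. We do not know where it changes.

### 6.2 Constants and fixed dimension

Our bounds are sharp in $\Delta$, but we have not estimated how their constants depend on the shape. The construction also needs large $d$. For fixed $d\ge2$ and $k_*\to\infty$, it does not determine the least degree of a nonnegative polynomial vanishing at random points.

## Appendix A. Proofs

### A.1 Preliminary Results

*Proof of Lemma 1.* The polynomial $g=e^{-\nabla^2/2}U$ satisfies $\int g(y)f(y\mid\theta)\,dy=U(\theta)$. Hence $\int U\,d(G-G')=\int g\,(p_G-p_{G'})$. By the Cauchy–Schwarz inequality, this is at most $C\,d_H(G,G')\,(\int g^2(p_G+p_{G'}))^{1/2}$ in absolute value. The last factor is at most $C\|U\|$. ∎

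*Proof of Lemma 2.* Bound $p_{G_*}$ below by its component at $c+\Delta x_1$. Then
$$
d_H^2\le\int\frac{(p_G-p_{G_*})^2}{p_{G_*}}\le C\lambda^2\iint e^{\Delta^2\langle x-x_1,\,x'-x_1\rangle}\,d\nu(x)\,d\nu(x').
$$
The terms of order less than $t$ in the exponential series integrate to zero. ∎

*Proof of Lemma 3.* Regard $\mathcal M_{s-1}$ as a function of the first $j_*$ weights and atoms. It has $j_*(d+1)>N_{s-1}$ arguments, and by Proposition 2 it is a submersion at the true values. Its fiber there is a manifold of positive dimension, which proves (a).

For (b), replace the first $j_*$ terms of $\mu_*$ by
$$
\sum_{j\le j_*}\Big(\pi_j'\delta_{x_j'}+\zeta^s\pi_j'\delta_{-x_j'/\zeta}+\zeta^s\pi_j\delta_{x_j/\zeta}\Big).
$$
Since $s$ is odd, the moments of order exactly $s$ are unchanged for every $(\pi',x')$. The contribution of the last two terms to $\mathcal M_{s-1}$ is a polynomial in $(\zeta,\pi',x')$ that vanishes at $\zeta=0$. For small $\zeta>0$, the implicit function theorem gives $(\pi',x')$ near $(\pi,x)$ that restores $\mathcal M_{s-1}$. The resulting probability measure has atoms outside the unit ball, so it differs from $\mu_*$. ∎

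### A.2 Proof of Theorem 1

Identify $\mathcal M_s(\mu)$ with the tensor $\int(1,x)^{\otimes s}d\mu$. Consider the map that sends an unordered $k_*$-tuple of complex $s$-th powers to its sum. By Proposition 3, it is birational onto the closure of its image. It is therefore an isomorphism over a dense Zariski-open subset, which we may take invariant under scaling. For almost every shape and weight vector, $\mathcal M_s(\mu_*)$ lies in this subset.

Let $\mu$ be a probability measure on $\mathbb R^d$ with at most $k_*$ atoms, and put $e=\|\mathcal M_s(\mu)-\mathcal M_s(\mu_*)\|$. If $e$ is small, the weights and atoms of $\mu$ are close to those of $\mu_*$, by continuity of the inverse. Proposition 2 shows that $\mathcal M_s$ is an immersion there, so $W_1(\mu,\mu_*)\le Ce$. In all cases $W_1(\mu,\mu_*)\le1+\int\|x\|d\mu\le C(1+e)$. Thus $W_1(\mu,\mu_*)\le Ce$ for every such $\mu$.

Take $\mu$ to be the dilation of $G$ by $1/\Delta$. Lemma 1 gives $e\le C\Delta^{-s}d_H(G,G_*)$, and hence $W_1(G,G_*)\le C\Delta^{1-s}d_H(G,G_*)$.

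Conversely, dilate the measure of Lemma 3(a) by $\Delta$. It has $W_1\asymp\Delta$, and $d_H\le C\Delta^s$ by Lemma 2. ∎

### A.3 Proofs of Theorems 3 and 4 and Corollary 1

We treat the bounds together. For the global bounds, take $t=\bar s$. For the local bound, take $t=s$, $k_0=1$, $c_1=0$, and restrict $\theta$ to $B(0,L\Delta)$. For large $d$, the size condition of Theorem 2 at degree $s$ implies the one at degree $s+1$.

Let $P_m$ be the polynomial of degree at most $t$ for the $m$-th shape. Write $\mathfrak d(\theta)$ for the distance from $\theta$ to the atoms of $G_*$, $\mathcal V_j$ for their Voronoi cells, and $d_H=d_H(G,G_*)$.

*Step 1 - Bounding the variance.* Put $P_m^\Delta(\theta)=\Delta^tP_m((\theta-c_m)/\Delta)$ and $P=\prod_mP_m^\Delta$. Their coefficients are bounded as $\Delta\to0$. Suppose the atom nearest to $\theta$ is in cluster $m$. Then the other factors are bounded below, and (1) gives
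$$
P(\theta)\ge c\,\mathfrak d(\theta)^2(\Delta+\|\theta-c_m\|)^{t-2}.\tag{2}
$$
Since $\int P\,dG_*=0$, Lemma 1 yields
$$
\int P\,dG\le Cd_H,\qquad\int\mathfrak d^2\,dG\le C\Delta^{2-t}d_H .
$$

*Step 2 - Bounding the mass discrepancy.* Let $\theta_j^*$ lie in cluster $m$, and put $Q=\prod_{l\ne m}P_l^\Delta$. By Proposition 2, there is $U$ of degree at most $t$, with bounded coefficients, such that
$$
E(\theta)=\Delta^t\,U((\theta-c_m)/\Delta)\,Q(\theta)
$$
has value $\Delta^t\delta_{ij}$ and zero gradient at each atom $\theta_i^*$ of that cluster.

The Hessian of $E$ is $O((\Delta+\|\theta-c_m\|)^{t-2})$. On the cells of cluster $m$, Taylor's formula and (2) therefore give $|E-\Delta^t\mathbf 1_{\mathcal V_j}|\le CP$. On the other cells, $|E|\le CQ\le C'P$. Lemma 1 and Step 1 now give
$$
|G(\mathcal V_j)-\pi_j|\le C\Delta^{-t}d_H .
$$

*Step 3 - Bounding the cluster mass discrepancy.* Consider $1-\prod_j(1-Q/Q(\theta_j^*))^2$, with the product taken over cluster $m$. This polynomial has bounded coefficients. It equals one on that cluster and zero on the others, and its gradient vanishes at every atom. Hence the total mass discrepancy of the cells of cluster $m$ is at most $C(d_H+\int\mathfrak d^2dG)$.

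*Step 4 - Bounding $W_2^2$.* Move each point to its nearest true atom, then balance the masses within clusters, and finally between clusters. Transport within a cluster costs at most $4\Delta^2$ per unit mass. Steps 1–3 give $W_2^2(G,G_*)\le C\Delta^{2-t}d_H$, and no constant involves the weights.

*Step 5 - Sharpness and rates.* Take $\mu'$ from Lemma 3(a) if $t=s$, and from Lemma 3(b) if $t=s+1$. With several clusters, apply the lemma to a largest one. Replace $\mu_*$ by $(1-\lambda)\mu_*+\lambda\mu'$ before dilating, and call the result $G_\lambda$.

Lemma 2 gives $d_H(G_\lambda,G_*)\le C\lambda\Delta^t$. Before dilation, the measures live on a fixed finite set and their total variation distance is proportional to $\lambda$. Hence $W_2^2(G_\lambda,G_*)\ge c\lambda\Delta^2$. The choice $\lambda=1$ proves sharpness.

Corollary 1(a) follows from Proposition 1. For (b), note that $G_\lambda$ has at most $k_*+3j_*$ atoms, and apply Le Cam's two-point bound with $\lambda=\min\{1,c\,n^{-1/2}\Delta^{-\bar s}\}$. ∎

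### A.4 Proof of Theorem 5

We use a classical property of the lattice $\Lambda=\{\alpha\in\mathbb Z_{\ge0}^d:\sum_i\alpha_i\le\ell\}$ (compare [19]): a nonnegative polynomial $P$ of degree at most $2\ell$ that vanishes on $\Lambda$ is zero. This is clear if $d=0$ or $\ell=0$. In general, induction on $d$ shows that $P$ vanishes on the first coordinate hyperplane. By nonnegativity, $P$ is divisible by the square of that coordinate. The quotient is zero by induction on $\ell$.

Rescale $\Lambda$ into the unit ball and add points to reach $k_*$. The nonnegative polynomials of degree at most $2\ell$ and norm one form a compact set. Hence the property persists on a neighborhood of this configuration.

For $X$ in that neighborhood, $\mathcal M_{2\ell+1}(\mu_*)$ is interior to the convex cone generated by the vectors $\mathcal M_{2\ell+1}(\delta_x)$. Otherwise a supporting functional would be a nonzero nonnegative polynomial vanishing on $X$. Its degree would be even, and so at most $2\ell$.

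Subtract a small multiple of $\mathcal M_{2\ell+1}(\delta_y)$ with $y\notin X$, and apply Carathéodory's theorem. This gives $\mu'\ne\mu_*$ with at most $N_{2\ell+1}+1$ atoms and the same moments up to order $2\ell+1$. Its dilation has $W_2^2\asymp\Delta^2$, and $d_H\le C\Delta^{2\ell+2}$ by Lemma 2. ∎

## Appendix B. Test Functions

### B.1 Conventions

We prove Theorem 2. In this appendix $k=k_*$, $r=s-1\ge3$ and $\varepsilon=L^{-C_\star}$. The symbol $\tilde O(b)$ denotes a quantity of absolute value at most $L^Cb$, where $C$ is absolute and independent of $c_\star$ and $C_\star$.

We take $C_\star$ large compared with the finitely many exponents $C$ that occur. We then choose $c_\star$ and $d_\star$ so that $d^{-1/10}\le\varepsilon$. "With high probability" (whp) means outside probability $O(e^{-L})$. We use $O(s)$ such events, so the total failure probability is at most $1/d$.

**Concentration.** If $Y_i$ are independent $N\times N$ matrices with $0\preceq Y_i\preceq bI$, the matrix Chernoff bound [21] gives
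$$
\mathbb P\Big(\Big\|\sum Y_i\Big\|>2\Big\|\sum\mathbb EY_i\Big\|+bt\Big)\le Ne^{-t}.\tag{3}
$$
Let $p_i$ be independent and uniform on $S^{m-1}$, let $u$ be a unit vector, and let $t\ge2$. Each of the bounds
$$
\Big|\sum_ic_i\langle u,p_i\rangle\Big|\le\|c\|\sqrt{\frac{2t}m},\qquad
\Big|\sum_{i\ne j}c_{ij}\langle p_i,p_j\rangle\Big|\le C\|c\|_F\Big(\sqrt{\frac tm}+\frac tm\Big)\tag{4}
$$
fails with probability at most $2e^{-t}$. The second follows from the moment form of the Gaussian Hanson–Wright inequality [22], by conditioning on the directions of the Gaussian vectors and applying Jensen's inequality.

**Nets.** The random functions that we bound uniformly are $e^{2L}$-Lipschitz on a sphere or a product of two spheres, of total dimension below $d$. Such a set has an $e^{-3L}$-net of size at most $e^{4dL}$. A pointwise bound with tail parameter $t=5dL$ therefore holds everywhere whp, up to an additive $O(e^{-L})$.

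**Blocks.** Write $x_j=\rho_j\omega_j$ with $\|\omega_j\|=1$. We condition on the event that every $\rho_j\ge1-3L/d$, which holds whp. The radii remain i.i.d. and independent of the directions.

Split the coordinates into $J=2s$ blocks whose sizes differ by at most one. Let $x^a$ denote block $a$ of $x$, and $x^{-a}$ the remaining coordinates. Put
$$
\sigma_{ja}=\|\omega_j^a\|^2,\qquad u_{ja}=\frac{\omega_j^a}{\|\omega_j^a\|},\qquad v_{ja}=\frac{\omega_j^{-a}}{\|\omega_j^{-a}\|}.
$$
When $a$ is fixed, we omit it, write $m$ for the block size, and put $d'=d-m$.

Cut the block into two nearly equal halves, and write $u_j=(\alpha_jp_j,\alpha_j'p_j')$ with unit vectors $p_j,p_j'$. For fixed $a$, the variables $\rho_j,\sigma_{ja},v_j,\alpha_j,p_j,p_j'$ are independent. The directions among them are uniform on spheres of dimension at least $d/(5s)$. Spherical concentration gives whp, for all $a$ and $i\ne j$,
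$$
\sigma_{ja}-\tfrac1J,\ \ \langle\omega_i,\omega_j\rangle,\ \ \langle u_i,u_j\rangle,\ \ \langle v_i,v_j\rangle=\tilde O(d^{-1/2}),\qquad\alpha_j,\alpha_j'\ge\tfrac12.\tag{5}
$$

**Harmonics.** Let $\mathcal H$ be the space of harmonic forms of degree $r$ on $\mathbb R^{d'}$. Its dimension satisfies $e^L\ge D\ge(d'-1)^r/r!\ge d^r/(e\,r!)$. Since $N_s\le2d^s/s!$, we have $k\le2\varepsilon D$.

There is an $O(d')$-equivariant map $z:\mathbb R^{d'}\to\mathcal H$, whose coordinates are harmonic forms of degree $r$, such that $\langle z(v),z(v')\rangle=Z(\langle v,v'\rangle)$ for unit vectors. Here $Z=Z_{d',r}$ is a normalized Gegenbauer polynomial. With $w$ a coordinate of a uniform point of $S^{\nu-2}$, one has [3]
$$
Z_{\nu,\ell}(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,w\big)^\ell,\qquad Z_{\nu,\ell}'=\frac{\ell(\ell+\nu-2)}{\nu-1}Z_{\nu+2,\ell-1}.
$$
Minkowski's inequality and Taylor's formula in $w$ give, for $|t|\le1$,
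$$
|Z_{\nu,\ell}(t)|\le(t^2+2\ell/\nu)^{\ell/2},\qquad|Z(t)-t^r|\le r^2/d'.\tag{6}
$$

Put $z_j=z(v_j)$. Let $T_j$ be the image of $v_j^\perp$ under the differential of $z$ at $v_j$, and let $\Pi_j$ be the projection onto $T_j$. Then $T_j\perp z_j$, and the differential multiplies lengths on $v_j^\perp$ by $\sqrt{Z'(1)}\ge1$. Irreducibility of $\mathcal H$ gives
$$
\mathbb E\,z_jz_j^\top=I/D,\qquad\mathbb E\,\Pi_j=(d'-1)I/D .
$$

If $\langle v_i,v_j\rangle=\tilde O(d^{-1/2})$, then $Z,Z',Z''$ are $\tilde O(d^{-1/2})$ at this value, by (6) and $r\ge3$. Differentiating the kernel then shows that
$$
|\langle b,b'\rangle|=\tilde O(d^{-1/2})\quad\text{for unit }b\in\mathbb Rz_i\oplus T_i,\ \ b'\in\mathbb Rz_j\oplus T_j.\tag{7}
$$
Finally, Gaussian hypercontractivity in polar coordinates gives
$$
\|\langle b,z_j\rangle\|_{L^q}\le q^{r/2}\|b\|/\sqrt D\qquad(q\ge2).\tag{8}
$$

### B.2 Conditioning of the interpolation problem

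The first lemma uses the standard decoupling argument for Gram matrices (see [22]).

**Lemma 4.** *Let $V_1,\dots,V_k$ be i.i.d. subspaces of a Euclidean space of dimension at most $e^{2L}$, with projections $\mathsf P_i$. Let $\gamma\in[1/d,1]$. Suppose $k\,\mathbb E\mathsf P_1\preceq\gamma I$ and $\mathbb P(\|\mathsf P_1\mathsf P_2\|^2>\gamma)\le e^{-2L^3}$. With probability at least $1-e^{-L^3}$, the summation map $\Phi$ on $\bigoplus_iV_i$ satisfies $\|\Phi^*\Phi-I\|=\tilde O(\sqrt\gamma)$.*

*Proof.* Put $t=2L^3$. Fix $S\subset\{1,\dots,k\}$, and let $\Phi_S$ be the restriction of $\Phi$ to these indices. We apply (3) three times, truncating each summand at the stated norm bound. The total exceptional probability is at most $e^{CL-t}$.

First, $\|\Phi_S\|^2\le\|\sum_i\mathsf P_i\|\le3t$. Second, given $V_j$, the matrices $\mathsf P_j\mathsf P_i\mathsf P_j$, $i\ne j$, are independent with norm at most $\gamma$. Hence $\|\sum_{i\ne j}\mathsf P_j\mathsf P_i\mathsf P_j\|\le3\gamma t$ for every $j$.

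Third, condition on $(V_i)_{i\in S}$. The matrices $\Phi_S^*\mathsf P_j\Phi_S$, $j\notin S$, are independent. Their norms are at most $3\gamma t$ by the second bound, and their expected sum has norm at most $3\gamma t$ by the first. Thus $\|\Phi_S^*\Phi_{S^c}\|^2\le9\gamma t^2$.

The diagonal blocks of $\Phi^*\Phi-I$ vanish. So for a uniformly random $S$, $\|\Phi^*\Phi-I\|\le4\,\mathbb E_S\|\Phi_S^*\Phi_{S^c}\|$. Using the trivial bound $k$ on the exceptional events, we get
$$
\mathbb E\big(\|\Phi^*\Phi-I\|-12t\sqrt\gamma\big)_+\le4ke^{CL-t}.
$$
Markov's inequality finishes the proof. ∎

Let $K$ be the Gram matrix of the $z_j$. Let $\psi_1,\dots,\psi_k$ be the dual basis in their span, so that $\langle\psi_i,z_j\rangle=\delta_{ij}$. With $m'$ the size of the second half-block, put
$$
V_j'=(\mathbb R^{m'}\otimes z_j)\oplus(p_j'\otimes T_j).
$$

**Lemma 5.** *For each block, the following hold whp.*

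*(a) $\|K-I\|=\tilde O(\sqrt\varepsilon)$. Also $\|\sum_jw_j\|^2\ge\frac12\sum_j\|w_j\|^2$ whenever $w_j\in V_j'$, and likewise for the first half-block.*

*(b) $\sum_i\langle\psi_i,\tau\rangle^2=\tilde O(\varepsilon)\|\tau\|^2$ for all $j$ and $\tau\in T_j$.*

*(c) $\|\Pi_j\psi_j\|=\tilde O(1/d)$ for all $j$.*

*Proof.* (a) Apply Lemma 4 to the lines $\mathbb Rz_j$ and to the spaces $V_j'$. The expected projections are $I/D$ and $(1+(d'-1)/m')I/D$. The condition leading to (7) holds outside probability $e^{-2L^3}$. So the hypotheses hold with $\gamma=\tilde O(\varepsilon)$.

(b) Given $v_j$, apply (3) to the matrices $\Pi_jz_iz_i^\top\Pi_j$, truncated according to (7). The term $i=j$ is zero, so $\sum_i\langle z_i,\tau\rangle^2=\tilde O(\varepsilon)\|\tau\|^2$. Now use $(\langle\psi_i,\tau\rangle)_i=K^{-1}(\langle z_i,\tau\rangle)_i$.

(c) Let $\mathsf P$ project onto the span of the $z_i$ with $i\ne j$. Then $\psi_j=(I-\mathsf P)z_j/\|(I-\mathsf P)z_j\|^2$, and the denominator is at least $1/2$ by (a). Fix $v_j$ and a unit $\tau\in T_j$, and put $Y=\langle\tau,\mathsf Pz_j\rangle$. A reflection of $\mathbb R^{d'}$ fixes $z_j$ and reverses $\tau$, so $\mathbb EY=0$.

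Let $\mathsf P^{(i)}$ and $Y^{(i)}$ be obtained by also omitting $z_i$. Then
$$
Y-Y^{(i)}=\frac{\langle(I-\mathsf P^{(i)})\tau,z_i\rangle\,\langle(I-\mathsf P^{(i)})z_j,z_i\rangle}{\|(I-\mathsf P^{(i)})z_i\|^2}.
$$
This is at most one in absolute value. By Lemma 4, its denominator is at least $1/2$ outside probability $e^{-L^3}$. With $q=\lceil4L\rceil$, (8) gives $\|Y-Y^{(i)}\|_{L^q}\le3(2q)^r/D$.

The $i$-th Doob martingale difference of $Y$ has at most twice this norm. Burkholder's inequality, $\|\sum_iM_i\|_{L^q}\le q(\sum_i\|M_i\|_{L^q}^2)^{1/2}$ for martingale differences $M_i$, gives
$$
\|Y\|_{L^q}\le6q\sqrt k\,(2q)^r/D\le10q\,(4q^2r/d)^{r/2}=\tilde O(d^{-3/2}).
$$
Apply Markov's inequality and a union bound over $j$ and an orthonormal basis of $T_j$. ∎

### B.3 An approximate test function

Define
$$
\chi_{ja}(x)=\langle z(x^{-a}),z(v_{ja})\rangle,\qquad\phi_{ja}(x)=\langle x^a,u_{ja}\rangle\,\chi_{ja}(x).
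$$
These are forms of degrees $s-1$ and $s$. Put
$$
\varphi(\sigma)=\sqrt\sigma\,(1-\sigma)^{r/2},\qquad\bar y=\frac1{J\varphi(1/J)},\qquad B=\bar y\sum_{j,a}\phi_{ja}.
$$
Let $\Omega$ consist of the $\omega_j$ if $s$ is odd, and of the $\pm\omega_j$ if $s$ is even.

**Lemma 6.** *For an absolute $C$, whp, every unit vector $\omega$ satisfies $|B(\omega)|\le2$ and*
$$
B(\omega)\le1-L^{-C}\operatorname{dist}(\omega,\Omega)^2+\tilde O(\sqrt\varepsilon).
$$

*Proof. Step 1 - One block.* For unit $u,v$, put $t_j=\langle v,v_j\rangle$ and $S(u,v)=\sum_j\langle u,u_j\rangle Z(t_j)$. Let $I=\{j:|t_j|>d^{-1/5}\}$.

For $j\notin I$, (6) gives $Z(t_j)^2\le8d^{-6/5}$. Also $\mathbb EZ(t_j)^2=1/D$. The scalar case of (3), with $t=5dL$, gives $\sum_{j\notin I}Z(t_j)^2=\tilde O(\varepsilon)$. By (4), these indices contribute $\tilde O(\sqrt\varepsilon)$ to $S$.

By (5), $\sum_{j\in I}t_j^2\le1+|I|\,\tilde O(d^{-1/2})$. This forces $|I|\le2d^{2/5}$ and $\sum_{j\in I}t_j^2\le1+\tilde O(d^{-1/10})$. On $I$, replace $Z(t_j)$ by $t_j^r$ using (6). After the net argument, we obtain for all $u,v$
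$$
|S|\le1+\tilde O(\sqrt\varepsilon),\qquad S\le M+\tilde O(\sqrt\varepsilon),\qquad M:=\max_j\big(\langle u,u_j\rangle t_j^{r-2}\big)_+\le1.\tag{9}
$$

*Step 2 - Block norms.* The function $\varphi$ increases on $[0,1/s]$ and then decreases. On $(0,1/s]$ we have $0\le\varphi'/\varphi\le1/(2\sigma)$ and $(\varphi'/\varphi)'\le-1/(2\sigma^2)$. Hence $\varphi''\le-\varphi/(4\sigma^2)\le-1$ there.

It follows that the tangent at $1/J$ exceeds $\varphi$ by at least $(\sigma-1/J)^2/(8s^2)$ on all of $[0,1]$. With $\sigma_a=\|\omega^a\|^2$, summing over $a$ gives
$$
\bar y\sum_a\varphi(\sigma_a)\le1-\frac{\bar y}{8s^2}\sum_a(\sigma_a-1/J)^2.\tag{10}
$$

*Step 3 - Conclusion.* We have $B(\omega)=\bar y\sum_a\varphi(\sigma_a)S_a$, where $S_a$ and $M_a$ are evaluated at the directions of $\omega^a$ and $\omega^{-a}$. By (9) and (10), $|B(\omega)|\le2$ and
$$
B(\omega)\le1-\gamma+\tilde O(\sqrt\varepsilon),\qquad\gamma:=1-\bar y\sum_a\varphi(\sigma_a)M_a\ge0 .
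$$
It remains to show that $\operatorname{dist}(\omega,\Omega)^2=\tilde O(\gamma+1/d)$. We may assume that $\gamma$ is below a suitable fixed negative power of $L$.

Then (10) gives $\sigma_a=1/J+\tilde O(\sqrt\gamma)$, and consequently $1-M_a=\tilde O(\gamma)$. For each $a$, there are thus an index $j_a$ and signs with $\iota_a(\iota_a')^r=1$ such that $\omega$ is within $\tilde O(\sqrt\gamma+d^{-1/2})$ of $(\iota_a\omega_{j_a}^a,\ \iota_a'\omega_{j_a}^{-a})$.

Compare the cases $a=1$ and $a=2$. Block 3 and (5) give $j_1=j_2$ and $\iota_1'=\iota_2'$. Block 1 gives $\iota_1=\iota_2'$. So $\omega$ is within the stated distance of $\iota_1\omega_{j_1}$, with $\iota_1^s=1$. This point belongs to $\Omega$. ∎

### B.4 Exact interpolation

The *jet* of a function at a point means its value and gradient there.

**Lemma 7.** *Fix a block $a$. Let $y_j$ and $\eta_j$ be functions of $(\rho_j,\sigma_{j1},\dots,\sigma_{jJ})$.*

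*(a) Suppose $y_j=\bar y+\tilde O(d^{-1/2})$. Whp there is a form $f$ of degree $s$ that has the jet of $y_j\phi_{ja}$ at every positive multiple of $\omega_j$, for all $j$, and satisfies $f-\bar y\sum_j\phi_{ja}=\tilde O(\sqrt\varepsilon)$ on the unit sphere.*

*(b) Suppose $\eta_j=\tilde O(1/d)$, and $\eta_j$ has mean zero given the directions. Whp there is a polynomial $q$ that has the jet of $\eta_j\chi_{ja}$ at $x_j$, for all $j$. It is a sum of forms of degrees $s-1$ and $s$, each $\tilde O(\sqrt\varepsilon)$ on the unit sphere.*

*Proof.* Identify $f\in\mathbb R^m\otimes\mathcal H$ with the form $\langle f,x^a\otimes z(x^{-a})\rangle$. Its jet along the ray through $\omega_j$ is determined by its projection onto
$$
\mathcal T_j=(\mathbb R^m\otimes z_j)\oplus(u_j\otimes T_j).
$$
To bound $f$ on the unit sphere, it suffices to bound $\langle f,u\otimes z(v)\rangle$ for unit $u,v$.

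*Step 1 - The correction operator.* Given $e_j\in T_j$, Lemma 5(a) provides a unique $g\in\sum_jV_j'$ whose projection onto each $V_j'$ is $p_j'\otimes e_j$.

Fix a unit vector $u$ of the second half-block and a unit vector $v$. Write the projection of $u\otimes z(v)$ onto $\sum_jV_j'$ as $\sum_j(b_j\otimes z_j+p_j'\otimes\tau_j)$, with $\tau_j\in T_j$. Then
$$
\langle g,u\otimes z(v)\rangle=\sum_j\langle e_j,\tau_j\rangle,\qquad\sum_j\|\tau_j\|^2\le2.\tag{11}
$$
The $\tau_j$ depend on the random points only through $(v_i,p_i')_{i\le k}$. Replacing one $p_j'$ by $-p_j'$ preserves all the spaces $V_i'$. It reverses $\tau_j$ and leaves the other $\tau_i$ unchanged. The $\tau_j$ therefore carry independent random signs.

*Step 2 - The main term.* Put $f^0=\sum_iy_iu_i\otimes\psi_i$. At $u\otimes z(v)$, the difference $f^0-\bar y\sum_iu_i\otimes z_i$ takes the value $\sum_ic_i\langle u,u_i\rangle$, where
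$$
c=\big(\operatorname{diag}(y)K^{-1}-\bar yI\big)\big(\langle z_i,z(v)\rangle\big)_i .
$$
This vector is independent of the $u_i$, and its norm is $\tilde O(\sqrt\varepsilon)$ by Lemma 5(a). By (4) and the net argument, the difference is uniformly $\tilde O(\sqrt\varepsilon)$.

*Step 3 - Correcting one half with the other.* The first half of $f^0$ is $\sum_iy_i\alpha_ip_i\otimes\psi_i$. Subtract from it the correction $g$ associated with
$$
e_j=\frac{\alpha_j}{\alpha_j'}\sum_iy_i\alpha_i\langle p_i,p_j\rangle\,\Pi_j\psi_i .
$$
The difference is orthogonal to $u_j\otimes T_j$. Its projection onto $\mathbb R^m\otimes z_j$ is $y_j\alpha_jp_j\otimes z_j$. By (11),
$$
\langle g,u\otimes z(v)\rangle=\sum_{i,j}c_{ij}\langle p_i,p_j\rangle,\qquad c_{ij}=\frac{\alpha_j}{\alpha_j'}\,y_i\alpha_i\langle\psi_i,\tau_j\rangle .
$$

The coefficients $c_{ij}$ are independent of the $p_i$. Lemma 5(b) and (11) give $\|c\|_F^2=\tilde O(\varepsilon)$. By (4) with $t=5dL$, the terms with $i\ne j$ sum to $\tilde O(\sqrt\varepsilon)$.

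The diagonal terms carry the random signs of Step 1, and $\sum_jc_{jj}^2=\tilde O(d^{-2})$ by Lemma 5(c). Hoeffding's inequality with the same $t$ bounds their sum by $\tilde O(d^{-1/2})$. Hence $g$ is uniformly $\tilde O(\sqrt\varepsilon)$.

Treat the second half of $f^0$ symmetrically and add the results. The sum has projection $y_ju_j\otimes z_j$ onto every $\mathcal T_j$, which proves (a).

*Step 4 - The term of lower degree.* Put $q^0=\sum_i\eta_i\psi_i$, viewed as the form $\langle q^0,z(x^{-a})\rangle$. Condition on the directions and apply Hoeffding's inequality in the $\eta_i$. Since $\sum_i\langle\psi_i,z(v)\rangle^2\le2$, the form $q^0$ is uniformly $\tilde O(d^{-1/2})$. Applying the same inequality to each coordinate of $\Pi_jq^0$, with Lemma 5(b), gives $\|\Pi_jq^0\|=\tilde O(\sqrt{\varepsilon/d})$.

Let $g$ be the correction associated with $e_j=\Pi_jq^0/(\rho_j\sqrt{\sigma_{ja}}\,\alpha_j')$. The denominator is the norm of the second half-block of $x_j$. So $g$ cancels the derivatives of $q^0$ at $x_j$ along $v_j^\perp$, and it changes no other part of the jet. Thus $q=q^0-g$ has the required jets.

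The $e_j$ do not depend on the signs of the $p_j'$. Hoeffding's inequality in (11) bounds $g$ uniformly by $\tilde O(\sqrt d)\max_j\|e_j\|=\tilde O(\sqrt\varepsilon)$. ∎

### B.5 Proof of Theorem 2

For odd $s$, let $\xi_j=x_j$ and $\Xi=X$. For even $s$, let $\xi_j=\omega_j$ and $\Xi=\Omega$. We first construct a polynomial vanishing on $\Xi$.

*Step 1 - The radial term.* Put
$$
A(\rho)=\begin{cases}\rho^s+(\rho^2-1)^2(1+\rho^{s-4}),&s\text{ even},\\[2pt]
\rho^{s-5}\big[1+\frac52(\rho^2-1)+3L(\rho^2-1)^2\big]+(\rho^2-1)^2,&s\text{ odd}.\end{cases}
$$
Then $A(\|x\|)$ is a polynomial of degree at most $s$, with $A(1)=1$ and $A'(1)=s$. Moreover,
$$
A(\rho)-\rho^s\ge L^{-3}(\rho-1)^2\max(1,\rho)^s\qquad(0\le\rho\le L).\tag{12}
$$
For odd $s$, this follows from Taylor's formula for $w^{5/2}$ at $w=1$, with $w=\rho^2$.

Let $h(\rho)=sA(\rho)-\rho A'(\rho)$. Then $h(1)=0$ and $h(\rho_j)=\tilde O(1/d)$. For even $s$, put $\kappa=0$. For odd $s$, choose $\kappa=\tilde O(1/d)$ so that $\mathbb E[\rho_j^{-r}(h(\rho_j)+s\kappa)]=0$. Define
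$$
H_j=h(\|\xi_j\|)+s\kappa,\qquad\eta_j=\frac{H_j}{\chi_{j1}(\xi_j)}=\frac{H_j}{\|\xi_j\|^r(1-\sigma_{j1})^{r/2}} .
$$
These $\eta_j$ satisfy the hypotheses of Lemma 7(b). They vanish for even $s$.

*Step 2 - The heights.* We choose $y_{ja}$ so that
$$
A(\|x\|)+\kappa-\sum_ay_{ja}\phi_{ja}(x)-\eta_j\chi_{j1}(x)\tag{13}
$$
has zero jet at $\xi_j$. The gradient of each term there is a combination of the $J$ block components of $\omega_j$. It therefore suffices to test the gradient with the operators $x^b\cdot\nabla_{x^b}$. With $Y_a=y_{ja}\phi_{ja}(\xi_j)$ and $\rho=\|\xi_j\|$, the equations are
$$
Y_b+\sum_{a\ne b}\frac{r\sigma_{jb}}{1-\sigma_{ja}}Y_a+\mathbf 1_{\{b\ne1\}}\frac{r\sigma_{jb}}{1-\sigma_{j1}}H_j=\sigma_{jb}\,\rho A'(\rho),\qquad b=1,\dots,J.
$$

Suppose first that all $\sigma_{jb}=1/J$, $\rho=1$ and $H_j=0$. The matrix then has unit diagonal and off-diagonal entries $r/(J-1)<1/2$, so its eigenvalues exceed $1/2$. The solution is $Y_a=1/J$. By (5), the actual system has a solution with $y_{ja}=\bar y+\tilde O(d^{-1/2})$.

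Summing the equations gives
$$
s\sum_aY_a+rH_j=\rho A'(\rho)=s(A(\rho)+\kappa)-H_j .
$$
Hence the value of (13) at $\xi_j$ also vanishes.

Apply Lemma 7(a) to each block to obtain forms $f_a$, and put $F=\sum_af_a$. For odd $s$, take $q$ from Lemma 7(b) with $a=1$. For even $s$, take $q=0$. Then
$$
P_0(x)=A(\|x\|)+\kappa-F(x)-q(x)
$$
has zero jet at every $\xi_j$. For even $s$ it is an even function, so in both cases it has zero jet on $\Xi$.

*Step 3 - From approximate to exact positivity.* Lemmas 6 and 7 give, for $x=\rho\omega$,
$$
P_0(x)\ge A(\rho)-\rho^s+L^{-C}\rho^s\operatorname{dist}(\omega,\Omega)^2-\tilde O(\sqrt\varepsilon)\max(1,\rho)^s .
$$
Use (12), treating $|\rho-1|\le1/s$ and $|\rho-1|>1/s$ separately. We obtain
$$
P_0(x)\ge\max(1,\|x\|)^s\big(\vartheta\operatorname{dist}(x,\Xi)^2-\delta\big)\qquad(\|x\|\le L),\tag{14}
$$
where $1/\vartheta=\tilde O(1)$ and $\delta=\tilde O(\sqrt\varepsilon)$.

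On $B(0,1+1/s)$ we have $P_0=\tilde O(1)$. The Markov–Kellogg inequality says that $\sup\|\nabla U\|\le s^2\sup|U|$ on a ball of radius at least one, whenever $\deg U\le s$. So the third directional derivatives of $P_0$ are bounded there by some $M_3=\tilde O(1)$.

Put $h_0=\min\{1/s,\vartheta/(4M_3)\}$. Choosing $C_\star$ large ensures that $3\delta\le\vartheta h_0^2/4$. By (5), the points of $\Xi$ are at mutual distance at least one. For $\xi\in\Xi$ and $\|w\|=h_0$, Taylor's formula and (14) give
$$
\tfrac12w^\top\nabla^2P_0(\xi)\,w\ge\vartheta h_0^2-3\delta-M_3h_0^3\ge\tfrac12\vartheta h_0^2 .
$$
By homogeneity and Taylor's formula again, $P_0(\xi+w)\ge\vartheta\|w\|^2/4$ for $\|w\|\le h_0$. At greater distances from $\Xi$, (14) applies directly. Therefore
$$
P_0(x)\ge\tfrac14\vartheta\operatorname{dist}(x,\Xi)^2\qquad(\|x\|\le L).\tag{15}
$$
For odd $s$, a multiple of $P_0$ satisfies (1), and the proof is complete.

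*Step 4 - Even degree: from lines to points.* Let $s$ be even, and put $F_0(x)=\|x\|^s-F(x)$. This form agrees with $P_0$ on the unit sphere. By (15), it is nonnegative and vanishes exactly on the lines $\mathbb Rx_j$. Its Hessian at $x_j$ has kernel $\mathbb Rx_j$. We isolate $x_j$ on its line by a perturbation in the manner of Hilbert [18].

Choose a form $Q_{s-1}$ of degree $s-1$ with $Q_{s-1}(x_j)=-s$ for all $j$, using the dual basis $\psi_j$. Since $kd\le\binom{d+s-1}{s}$, Proposition 2 gives a form $Q_s$ of degree $s$ with $\nabla Q_s(x_j)=-\nabla Q_{s-1}(x_j)$. Euler's identity gives $Q_s(x_j)=s-1$. Thus $Q=1+Q_{s-1}+Q_s$ has zero jet on $X$, and
$$
Q(\tau x_j)=1-s\tau^{s-1}+(s-1)\tau^s .
$$
This is positive for $\tau\ne1$. It has positive second derivative at $\tau=1$ and positive leading coefficient.

For large $\lambda$, the Hessian of $Q+\lambda F_0$ is positive definite at each $x_j$. So $Q+\lambda F_0\ge c\|x-x_j\|^2$ on a neighborhood of each $x_j$, and increasing $\lambda$ preserves this.

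Now homogenize to degree $s$, and remove these neighborhoods from real projective space. On the remaining compact set, $Q$ is positive wherever $F_0$ vanishes. For a larger $\lambda$, the homogenization of $Q+\lambda F_0$ is therefore positive on that whole set. A multiple of $Q+\lambda F_0$ then satisfies (1) on $\mathbb R^d$. ∎
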